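# Limits of spectral information in the statistics of the Wigner $K$-matrix for chaotic wave systems with absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** For invariant random matrix ensembles with and without time-reversal invariance, we determine how many orders of level correlations are fixed by the distribution of the Wigner reaction matrix $\mathbf K$ under uniform absorption. If, at a given matrix size, the joint distributions of $\mathbf K$ at all $L$-tuples of complex energies are those of the GOE or GUE, then so are the correlation functions of up to $2L$ levels. No fixed number of channels improves on this. We construct ensembles that reproduce all these distributions exactly, at every size, and whose $(2L+1)$-level correlations differ from the Wigner–Dyson ones in the limit of large size.

## 1. Introduction

A chaotic resonator is observed through a few antennas, and its walls absorb energy. In the Heidelberg approach [1, 2] the closed system is modelled by an $N\times N$ self-adjoint random matrix $\mathbf H_N$, and its coupling to $M$ channels by an $N\times M$ matrix $\mathbf W$. The measured quantities are

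$$
\mathbf K(z)=\mathbf W^\dagger\frac1{z-\mathbf H_N}\mathbf W,\qquad \mathbf S(z)=\frac{\mathbf 1_M-i\mathbf K(z)}{\mathbf 1_M+i\mathbf K(z)},\qquad z=\lambda+\frac{i\alpha}N, \tag{1}
$$

where $\lambda$ is the energy and $\alpha>0$ the absorption. Usually $\mathbf H_N$ is drawn from the Gaussian Orthogonal Ensemble (GOE, $\beta=1$) or, when time-reversal invariance is broken, from the Gaussian Unitary Ensemble (GUE, $\beta=2$).

Much is known about $\mathbf K$ for these ensembles. The distribution of a diagonal entry is given in [3]. Belga Fedeli and Fyodorov [4] treated the off-diagonal entries, extending [5] for $\beta=2$ and finding the separate distributions of $\Re\mathbf K_{ab}$ and $\Im\mathbf K_{ab}$ for $\beta=1$. Joint distributions of reflection eigenvalues for many channels appear in [6]. Such formulas are compared with microwave experiments as signatures of wave chaos, see [2].

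Less is known about what they imply for the spectrum. At $\alpha=0$ a diagonal entry follows the Cauchy law for a very wide class of spectra [7]. With absorption, the second moments of $\mathbf K$ involve the spectral form factor [8]. The characteristic functions of $\mathbf K$ are averages of ratios of characteristic polynomials, with more factors as $M$ grows, and ratios with arbitrarily many free arguments determine all level correlations [9, 10]. One might therefore expect that extending the results of [4] from one entry to a large enough matrix would fix the three-level correlation function, then the four-level one, and so on.

The main goal of this paper is to show that this fails, and to find the exact limit. Whatever the fixed number of channels, determining the $k$-level function requires joint statistics at no fewer than $k/2$ complex energies. At finite $N$ that many energies suffice, with a single channel.

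The closest constructions known to us are the cell process of Baddeley and Silverman [11], which shares its second-order statistics with the Poisson process, and the process of Lagarias and Rodgers [12], which shares its band-limited correlations with the sine process. As in [11], we replace small clusters of points. Here the replacement must preserve observables that depend on all levels at once, and these levels interact.

We start with an explicit example for the off-diagonal entries at $\beta=2$. We then treat the whole matrix in both symmetry classes.

## 2. Discussion of the main results

The Gaussian ensemble has density proportional to $\exp(-\frac{\beta N}4\mathrm{Tr}\,\mathbf H_N^2)$, with $\beta=1$ or $2$. An ensemble is *invariant* if its matrix of eigenvectors is Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$) and independent of the levels $\lambda_1\le\dots\le\lambda_N$. We write $y_j=N\lambda_j$. Ensemble averages are denoted by $\langle\cdots\rangle$, and averages over Gaussian channel vectors by an overbar. A compact interval $\Lambda\subset(-2,2)$ is fixed throughout, and $I$ denotes any subinterval of positive length.

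**Definition.** An invariant ensemble is *$(M,L)$-equivalent* to the Gaussian one if, for every fixed $N\times M$ matrix $\mathbf W$ (real for $\beta=1$) and all $z_1,\dots,z_L$ in the upper half-plane, the joint distribution of $\mathbf K(z_1),\dots,\mathbf K(z_L)$ is the same in both ensembles.

The same equality then holds for $\mathbf S$, and for any random $\mathbf W$ independent of $\mathbf H_N$.

### 2.1. Off-diagonal entries for broken time-reversal invariance

**Proposition 1.** *Let $\beta=2$. There is a sequence of invariant ensembles such that, for all $N$, $M$, $\mathbf W$, $\lambda$ and $\alpha>0$, each row of $\mathbf K(z)$ has exactly its GUE distribution, while for every $I\subset\Lambda$*

$$
\liminf_{N\to\infty}\frac1N\Big\langle\#\{j:\ \lambda_j\in I,\ \ \lambda_{j+1}-\lambda_j=\lambda_j-\lambda_{j-1}\}\Big\rangle>0 .
$$

So the $\beta=2$ distributions of [4], for both uncorrelated and correlated channels, hold for a spectrum in which a positive fraction of consecutive spacings are exactly equal. In the GUE such a coincidence has probability zero.

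### 2.2. The whole matrix, for preserved or broken time-reversal invariance

We test the energy-averaged correlation function of $r+1$ levels against a real function $\chi\in C_c^\infty((0,\infty)^r)$:

$$
R_{r+1}[\chi;I]=\frac1N\Bigg\langle\sum_{\substack{j_0<\dots<j_r\\ \lambda_{j_0}\in I}}\chi(y_{j_1}-y_{j_0},\dots,y_{j_r}-y_{j_{r-1}})\Bigg\rangle . \tag{2}
$$

For the Gaussian ensemble we write $R^{G}_{r+1}$. Its limit as $N\to\infty$ is the Wigner–Dyson value. Our main result is the following.

**Proposition 2.** *Let $\beta\in\{1,2\}$. Fix $M,L\ge1$ and any nonzero real $\chi\in C_c^\infty((0,\infty)^{2L})$. There is a sequence of invariant ensembles with these properties.*

*(a) For every $N$ the ensemble is $(M,L)$-equivalent to the Gaussian one.*

*(b) For every $N$, any $2L$ of the ordered levels have the same joint distribution as in the Gaussian ensemble.*

*(c) For every $I\subset\Lambda$,*

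$$
\liminf_{N\to\infty}\Big(R_{2L+1}[\chi;I]-R^G_{2L+1}[\chi;I]\Big)>0 .
$$

The order $2L+1$ cannot be lowered.

**Proposition 3.** *Let $\beta\in\{1,2\}$. If an invariant ensemble of size $N$ is $(1,L)$-equivalent to the Gaussian one, then their $k$-level correlation functions coincide for all $k\le 2L$.*

**Note 1.** Take $L=1$. The full distribution of the $M\times M$ matrix, known at every energy and absorption, fixes the two-level function. It fixes none of the nonzero three-level statistics (2): applying Proposition 2 to $\pm\chi$ moves each of them in either direction. In particular the GOE distributions of [4], and any extension of them to finitely many entries, also hold outside the Wigner–Dyson class.

**Note 2.** By (b), these ensembles have the Gaussian-ensemble spacing distribution for neighbours of every order. The number of levels in an interval also keeps its distribution, since this is determined by the probabilities of the events $\{\lambda_i\le s,\ \lambda_j\le t\}$.

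**Note 3.** The difficulty in Proposition 2 is that the order $2L+1$ must not depend on $M$. The determinant identity behind Proposition 1 extends directly only to clusters of $2LM+1$ levels. It also uses integer powers of characteristic polynomials, whereas $\beta=1$ brings in half-integer powers [4, 13]. Lemma 3 below overcomes both obstacles by working with logarithmic derivatives.

**Note 4.** It is essential that $M$ is fixed, since for $\mathbf W=\mathbf 1_N$ one value of $\mathbf K$ determines $\mathbf H_N$. The ensembles depend on $M$, $L$, $\chi$ and $\Lambda$, and the shift in (c) may be very small. We do not claim that they arise from billiards. Proposition 2 applies a fortiori when only the $N\to\infty$ distributions of $\mathbf K$ are given, but Proposition 3 assumes equality at finite $N$.

## 3. Derivations of the main results

### 3.1. Reduction to ratios of characteristic polynomials

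Let $\mathcal U_{M,L}$ consist of the functions $u=P/q^M$, where $q$ and $P$ are monic complex polynomials of degrees $2L$ and $2LM$ without real zeros. This class is preserved by real affine changes of variable. Powers of $u$ are taken continuous on $\mathbb R$ and equal to $1$ at $+\infty$.

**Lemma 1.** *Let $N\ge M$. If an invariant ensemble gives $\langle\prod_j u(\lambda_j)^{-\beta/2}\rangle$ its Gaussian-ensemble value for every $u\in\mathcal U_{M,L}$, then it is $(M,L)$-equivalent to the Gaussian one.*

*Proof.* First let $\mathbf W$ have independent standard Gaussian entries. Then $\mathbf K(z)=\sum_j\mathbf v_j\mathbf v_j^\dagger/(z-\lambda_j)$, with independent standard Gaussian vectors $\mathbf v_j$. For complex $M\times M$ matrices $\Theta_l$, symmetric if $\beta=1$, Gaussian integration as in [4] gives

$$
\overline{\exp\Big(i\,\Re\sum_l\mathrm{Tr}\,\Theta_l\mathbf K(z_l)\Big)}=\prod_{j}u(\lambda_j)^{-\beta/2},
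$$

$$
u(t)=\det\Big[\mathbf 1_M-\frac i\beta\sum_l\Big(\frac{\Theta_l}{z_l-t}+\frac{\Theta_l^\dagger}{z_l^*-t}\Big)\Big].
$$

Here $u\in\mathcal U_{M,L}$, with $q=\prod_l(t-z_l)(t-z_l^*)$. So the distributions agree for Gaussian $\mathbf W$.

Now write this Gaussian matrix as $\mathbf W=\mathbf V\mathbf T$, where $\mathbf V$ is a uniformly random isometry and $\mathbf T$ is an independent upper triangular matrix with positive diagonal. Then $\mathbf K=\mathbf T^\dagger\mathbf K^0\mathbf T$, where $\mathbf K^0$ is distributed as the $M\times M$ corner of the resolvent. The entry $\mathbf K_{ab}$ equals $T_{aa}T_{bb}\mathbf K^0_{ab}$ plus a combination of entries $\mathbf K^0_{ij}$ with $i+j<a+b$.

Consider the joint moments of a given degree of the entries and their conjugates, ordered by the sum of the indices. Those of $\mathbf K$ are obtained from those of $\mathbf K^0$ by a fixed triangular matrix with positive diagonal. Hence the moments of the bounded matrices $\mathbf K^0(z_l)$ agree in the two ensembles, and so do their joint distributions. Finally, any fixed $\mathbf W$ is an isometry times an $M\times M$ matrix. ∎

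### 3.2. Independent clusters in the Gaussian spectrum

Let $Q=J_1\times\dots\times J_n$, where $J_1<\dots<J_n$ are disjoint closed intervals of positive length in $[1,\ell-1]$. Let $\pi$ be the uniform probability measure on $Q$. The *pattern* at the index $j$ is

$$
x^{(j)}=(y_{j+1}-y_j,\dots,y_{j+n}-y_j).
$$

**Lemma 2.** *For each $N$, the Gaussian levels can be defined together with a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable set $\mathcal F$ of indices, any two more than $n$ apart, with these properties.*

*(i) Given $\mathcal G$, the patterns $x^{(j)}$, $j\in\mathcal F$, are independent with law $\pi$. All levels other than $y_{j+1},\dots,y_{j+n}$, $j\in\mathcal F$, are fixed, and $y_{j+n+1}\ge y_j+\ell$ for $j\in\mathcal F$.*

*(ii) For every $I\subset\Lambda$, $\ \liminf_N N^{-1}\langle\#\{j\in\mathcal F:\lambda_j\in I\}\rangle>0$.*

We use the semicircle law, with density $\rho$, and two other known facts. By [14, Theorem 2], the number $\mathcal N(J)$ of points $y_k$ in an interval $J$ satisfies

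$$
\Big\langle\binom{\mathcal N(J)}m\Big\rangle\le\frac{(C|J|)^m}{m!}, \tag{3}
$$

with an absolute constant $C$. Boole's identity [15] states that, for any real $s_1,\dots,s_k$ and $T>0$,

$$
\Big|\Big\{t\in\mathbb R:\Big|\sum_{i=1}^k\frac1{t-s_i}\Big|>T\Big\}\Big|=\frac{2k}T . \tag{4}
$$

*Proof. Step 1: decoupling.* Fix a large integer $m>n+1$. An *anchor* is a positive multiple $j$ of $m$ with $j+m\le N$. Its *inner levels* are $y_{j+1},\dots,y_{j+m-1}$. It is *ready* if $x^{(j)}\in Q$ and $y_{j+n+1}\ge y_j+\ell$.

Condition on the set of ready anchors and on all levels except $y_{j+1},\dots,y_{j+n}$ for ready $j$. The joint density of the levels is proportional to $\prod_{i<k}|y_i-y_k|^\beta\exp(-\beta\sum_k y_k^2/4N)$. So the ready patterns have, on a product of copies of $Q$, a density proportional to

$$
\exp\Big(\sum_jU_j(x^{(j)})+\sum_{j<j'}V_{jj'}(x^{(j)},x^{(j')})\Big).
$$

We choose the terms as follows. If $v(x,x')$ is the logarithmic interaction of two patterns and $x^*$ is a fixed point of $Q$, put

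$$
V_{jj'}(x,x')=v(x,x')-v(x,x^*)-v(x^*,x')+v(x^*,x^*),
$$

and absorb everything else in the $U_j$. If $j'$ is the $k$-th ready anchor after $j$, the levels of the two patterns are at least $2k$ apart. The mixed second derivative of the logarithm then gives $|V_{jj'}|\le\beta n^2\ell^2/(2k)^2$. Thus

$$
\sum_{j'\neq j}\sup|V_{jj'}|\le C_1(n,\ell). \tag{5}
$$

We now add auxiliary variables in the manner of Edwards and Sokal [16]. Let $\Phi$ run over the functions $U_j$ and $V_{jj'}$. Let $\sigma_\Phi$ be the actual value of $\Phi$ minus an independent standard exponential variable. The joint density of the patterns and these variables is proportional to $\prod_\Phi e^{\sigma_\Phi}\mathbf 1(\sigma_\Phi\le\Phi)$. Given the $\sigma_\Phi$, the patterns are therefore uniform subject to the constraints $\Phi\ge\sigma_\Phi$.

Let $\mathcal F$ consist of the ready anchors $j$ such that $\sigma_\Phi\le\min\Phi$ for every $\Phi$ involving $j$. Their patterns are unconstrained. Let $\mathcal G$ be generated by the initial conditioning, the $\sigma_\Phi$, and the patterns of the ready anchors outside $\mathcal F$. Then (i) holds. Moreover, given all the levels, a ready anchor belongs to $\mathcal F$ with probability at least

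$$
\exp(-\operatorname{osc}U_j-2C_1), \tag{6}
$$

where $\operatorname{osc}$ is the maximum minus the minimum.

*Step 2: a sufficient condition.* The potential acting on the inner levels of $j$ is

$$
h_j(t)=\beta\sum_{k\le j\ \text{or}\ k\ge j+m}\log|t-y_k|-\frac{\beta t^2}{4N}.
$$

It is concave on $(y_j,y_{j+m})$. Call $j$ *quiet* if

$$
\ell+1\le y_{j+m}-y_j\le R,\qquad |h_j'|\le4T+3\ \text{ on }[y_j+\tfrac12,\,y_{j+m}-\tfrac12].
$$

This does not depend on the inner levels.

Given all other levels, the inner levels have density proportional to $|\Delta|^\beta\exp\sum h_j$, where $\Delta$ is their Vandermonde determinant. For quiet $j$, subtract a constant so that $h_j(y_j+1)=0$. By concavity $h_j\le(4T+3)R$ on the whole interval, and $h_j\ge-(4T+3)R$ on the shortened one. So, with conditional probability bounded below, $x^{(j)}\in Q$ and the remaining inner levels lie in $[y_j+\ell,y_j+\ell+\frac12]$. In that case $j$ is ready.

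For a quiet and ready anchor, $\operatorname{osc}U_j$ is bounded. Indeed, up to a constant, $U_j(x)+\sum_{j'}V_{jj'}(x,x^{(j')})$ is $\sum_ih_j(y_j+x_i)$ plus the interactions among inner levels that involve the pattern. The distances in these interactions are bounded below, and (5) controls the $V_{jj'}$. By (6), a quiet anchor thus belongs to $\mathcal F$ with conditional probability at least $c>0$, independent of $N$ and $j$.

*Step 3: counting quiet anchors.* Put $\kappa=|I|\min_\Lambda\rho/(5m)$. For large $N$ the mean number of anchors with $\lambda_j\in I$ is at least $4\kappa N$. We discard three kinds.

First, suppose $y_{j+m}-y_j<\ell+1$. Then $y_j,\dots,y_{j+m-1}$ lie in one of at most $N|I|+2$ fixed intervals of length $\ell+2$. By (3), the mean number of such anchors is at most $(N|I|+2)(C(\ell+2))^m/m!$. We choose $m$, independently of $I$, so that this is below $\kappa N$ for large $N$.

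Second, at most $N|I|/R+1$ anchors have $y_{j+m}-y_j>R$. For large $R$ and $N$ this is below $\kappa N$.

Third, by (4), the set where $|\sum_k(t-y_k)^{-1}|>T$ occupies length $\frac14$ or more in at most $8N/T$ of the intervals $(y_j,y_{j+m})$. We take $T>\max(8/\kappa,8m)$ and discard these anchors.

Consider any remaining anchor. By (4) again, the same sum over its inner levels alone exceeds $T$ in modulus on a set of length less than $\frac14$. Each of the two end intervals of length $\frac12$ therefore contains a point where both sums have modulus at most $T$. There $|h_j'|\le4T+3$, once $N\ge R$. Since $h_j'$ is monotone, the anchor is quiet. The mean number of quiet anchors with $\lambda_j\in I$ is thus at least $\kappa N$, and (ii) follows. ∎

Call a finite real measure $\nu$ on $Q$ *invisible* if $\pi+\nu\ge0$ and

$$
\int\prod_{j=1}^nu(x_j)^{-\beta/2}\,d\nu(x)=0\qquad\text{for all }u\in\mathcal U_{M,L}. \tag{7}
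$$

Taking $u=1$ shows that $\pi+\nu$ is a probability measure. The *ensemble modified by $\nu$* is obtained by redrawing the patterns at $j\in\mathcal F$ independently from $\pi+\nu$, and taking Haar eigenvectors. For $N<M$ we keep the Gaussian ensemble.

Given $\mathcal G$, the average in Lemma 1 factorises over $\mathcal F$. By (7) and the affine invariance of $\mathcal U_{M,L}$, no factor changes. Hence the modified ensemble is $(M,L)$-equivalent to the Gaussian one for every $N$.

### 3.3. Derivation of Proposition 1

Take $\beta=2$, $M=L=1$, $Q=[1,2]\times[3,4]\times[5,6]$ and $\ell=7$. Let $\tau_0$ be the law of $(X,\frac{X+Y}2,Y)$, where $X$ and $Y$ are independent and uniform on $[1,2]$ and $[5,6]$.

Let $\Pi_j$ act on the variable $x_j$ by replacing a measure on $J_j$ with the quadratic polynomial density having the same moments of orders $0,1,2$. Put

$$
\tau=(1-\Pi_1)(1-\Pi_2)(1-\Pi_3)\tau_0,\qquad \nu=\varepsilon\,\Delta(x)\,\tau ,
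$$

where $\Delta(x)=\prod_{i<j}(x_j-x_i)>0$. All two-dimensional marginals of $\tau_0$ have bounded densities. So each $\Pi_j\tau_0$ has a bounded density on $Q$, and so does $\tau-\tau_0$. For small $\varepsilon>0$ the measure $\pi+\nu$ is therefore positive, and it gives positive mass to the plane $x_3-x_2=x_2-x_1$.

For $u=P/q$ with $P$ and $q$ monic quadratics, a row operation gives

$$
\frac{\Delta(x)}{u(x_1)u(x_2)u(x_3)}=\det\begin{pmatrix}1/u(x_j)\\ x_j/u(x_j)\\ P(x_j)/u(x_j)\end{pmatrix}_{j=1,2,3}.
$$

The last row is $q(x_j)$. Each term in the expansion along this row is a quadratic polynomial in one variable, so its integral against $\tau$ vanishes. Thus $\nu$ is invisible. The modified ensemble is $(1,1)$-equivalent to the GUE, and Lemma 2(ii) gives the claim about equal spacings.

It remains to pass from one channel to a row of $\mathbf K$. By invariance it suffices to consider the first row of $\mathbf G=(z-\mathbf H_N)^{-1}$. The resolvent identity gives

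$$
\sum_k|G_{1k}|^2=-\frac{\Im G_{11}}{\Im z}.
$$

Given $G_{11}$, the vector $(G_{12},\dots,G_{1N})$ thus has a known length, and its direction is uniform by $U(N-1)$ invariance. The distribution of $G_{11}$ therefore determines that of the row. ∎

### 3.4. Derivation of Proposition 2

Put $r=2L$. We call the residues of a rational function its *charges*. For $e>r$, let $\mathcal V(e,d)$ be the set of functions

$$
g(t)=\sum_{a=1}^e\frac{c_a}{t-w_a},\qquad w_a\in\mathbb C\text{ distinct},\qquad\sum_ac_a=0, \tag{8}
$$

such that, after removing $r$ suitable charges, the others are non-negative integers with sum at most $d$. Zero charges are allowed. If $u=P/q^M\in\mathcal U_{M,L}$ and $d=2LM$, then $u'/u\in\mathcal V(d+r,d)$: one removes the charges at the roots of $q$.

A polynomial is *multi-affine* if it has degree at most one in each variable. For such a polynomial $f$ and points $x_1,\dots,x_n$ we write

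$$
f[g]=\sum_{S\subset\{1,\dots,n\}}f_S\prod_{j\in S}g(x_j).
$$

**Lemma 3.** *For $r\ge2$ and $d\ge1$ there is an $n$ with the following property. For any distinct real $x_1,\dots,x_n$ there is a complex multi-affine $f$ such that*

*(i) $f[g]=0$ for every $g\in\mathcal V(d+r,d)$ with no pole at the $x_j$;*

*(ii) $f_S=0$ for $|S|\le r$, and $f_S\ne0$ for some $S$ with $|S|=r+1$.*

The lowest degree $r+1$ does not depend on $d$, and hence not on the number of channels. The proof occupies the Appendices.

We first make $f$ depend polynomially on $x$. Consider the conditions that $f_S=0$ for $|S|\le r$, and that $f[P'/P-Mq'/q]=0$ identically in $P$ and $q$. After clearing denominators, they form a finite linear system for the $f_S$ with coefficients in $\mathbb R[x_1,\dots,x_n]$.

Over the field $\mathbb R(x)$ this system has a solution with $f_S\neq0$ for some $|S|=r+1$. Otherwise each such coordinate would be an $\mathbb R(x)$-linear combination of the equations, and a generic choice of $x$ would contradict Lemma 3. Clearing denominators and permuting the variables, we obtain a solution consisting of real polynomials $f_S(x)$, with $f_{S_0}\not\equiv0$ for $S_0=\{1,\dots,r+1\}$.

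Write $\partial_S=\prod_{j\in S}\partial/\partial x_j$ and $\hat\chi(x)=\chi(x_2-x_1,\dots,x_{r+1}-x_r)$. The function $\partial_{S_0}\hat\chi$ is not identically zero. Indeed, by the Fourier transform, a nonzero differential operator with constant coefficients cannot annihilate a nonzero compactly supported function.

We can therefore choose a small box $Q$ as in Section 3.2 on which $f_{S_0}\,\partial_{S_0}\hat\chi$ does not vanish. We place the intervals $J_{r+2},\dots,J_n$ so far from their predecessors that no $r+1$ coordinates other than $x_1,\dots,x_{r+1}$ can contribute to (2). For real $\varphi\in C_c^\infty(\operatorname{int}Q)$ put

$$
d\nu=\varepsilon\sum_S(2/\beta)^{|S|}\,\partial_S(f_S\varphi)\,dx. \tag{9}
$$

For small $\varepsilon>0$ we have $\pi+\nu\ge0$.

*Property (a).* Let $F=\prod_ju(x_j)^{-\beta/2}$ and $g=u'/u$. Then $\partial_SF=(-\beta/2)^{|S|}F\prod_{j\in S}g(x_j)$. Integration by parts gives

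$$
\int F\,d\nu=\varepsilon\int\varphi\,F\,f[g]\,dx=0 .
$$

So $\nu$ is invisible, and the modified ensemble satisfies (a).

*Property (b).* Every term of (9) is differentiated in at least $r+1$ distinct variables. The marginal of $\nu$ on any $r$ coordinates therefore vanishes. Given $\mathcal G$ the patterns are independent, so the joint law of any $r$ levels is unchanged.

*Property (c).* For the same reason, the conditional law of $r+1$ levels can change only if they all belong to one redrawn pattern. By the choice of $Q$, each such pattern inside the energy window changes the conditional mean of the sum in (2) by

$$
\delta=\int\hat\chi\,d\nu=\varepsilon\,(-2/\beta)^{r+1}\int\varphi\,f_{S_0}\,\partial_{S_0}\hat\chi\,dx .
$$

We choose $\varphi$ so that $\delta>0$. At most two clusters are cut by the ends of $I$, so

$$
R_{r+1}[\chi;I]-R^G_{r+1}[\chi;I]=\frac\delta N\big\langle\#\{j\in\mathcal F:\lambda_j\in I\}\big\rangle+O(1/N).
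$$

Lemma 2(ii) completes the proof. ∎

### 3.5. Derivation of Proposition 3

Let $\mathbf W$ be a unit vector. Then $\mathbf K(z)=\int(z-t)^{-1}d\mu(t)$ with $\mu=\sum_j\omega_j\delta_{\lambda_j}$. The $\omega_j$ are the squared moduli of the coordinates of a uniform unit vector, independent of the levels. Let $\mu_k=\langle\mu^{\otimes k}\rangle$.

The function $\langle\prod_{l=1}^L\mathbf K(z_l)\mathbf K(z_l')\rangle$ is holomorphic for $\Im z_l>0>\Im z_l'$. By hypothesis it is the same for both ensembles when $z_l'=z_l^*$, and hence on its whole domain. Up to a constant, it is the Laplace transform of the characteristic function $\hat\mu_{2L}$ restricted to an orthant. So the two characteristic functions agree on that closed orthant.

In particular they agree on a half-line of each coordinate axis, and by conjugation on the whole axis. The one-dimensional marginals of $\mu_{2L}$ are thus those of the Gaussian ensemble, and have all exponential moments. By Hölder's inequality both characteristic functions are entire, so they coincide. Taking marginals, $\mu_k$ is the same in both ensembles for all $k\le2L$.

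For $k\le N$, expand $\mu^{\otimes k}$ according to which indices coincide. This writes $\mu_k$ as $\langle\omega_1\cdots\omega_k\rangle>0$ times the $k$-level correlation measure, plus a fixed linear expression in those of lower order. Induction on $k$ finishes the proof. ∎

## 4. Appendices

### 4.1. Appendix A: proof of Lemma 3

Write the function (8) as $g=B/A$, with $\deg A\le e$ and $\deg B\le e-2$. We work with complex polynomials in the coefficients of $A$ and $B$. Let $\mathrm{Res}$ be the resultant of $A$ and $B$ for the degrees $(e,e-2)$. For monic $A$ with simple roots,

$$
\mathrm{Res}(A,B)=\prod_aB(w_a)=\prod_ac_aA'(w_a),
$$

so it vanishes exactly when some charge is zero. If $f$ is multi-affine in $n$ variables, then $f[B/A]\prod_jA(x_j)$ is a homogeneous polynomial of degree $n$. There is a partial converse.

**Lemma 4.** *Let $e\ge3$ and let $x_1,\dots,x_n$ be distinct. Every multiple of $\mathrm{Res}$ that is homogeneous of degree $n$ equals $f[B/A]\prod_jA(x_j)$ for some multi-affine $f$.*

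*Proof.* Conca and Herzog [17, Lemma 3.2] proved that nonzero ideals $\mathfrak p_1,\dots,\mathfrak p_n$ generated by linear forms in a polynomial ring satisfy

$$
\mathfrak p_1\cdots\mathfrak p_n=\bigcap_{S\ne\emptyset}\mathfrak p_S^{|S|},\qquad\mathfrak p_S=\sum_{j\in S}\mathfrak p_j .
$$

Take $\mathfrak p_j=(A(x_j),B(x_j))$. The elements of degree $n$ in the product are exactly the polynomials of the required form. So we check membership in each $\mathfrak p_S^{|S|}$.

If $|S|>e$, then $\mathfrak p_S$ contains all the variables, and membership follows from $n\ge|S|$.

Let $|S|\le e$. The resultant is the determinant of the Sylvester map $(C,D)\mapsto CA+DB$ into polynomials of degree less than $2e-2$. As coordinates in the target, use the values at $2e-2$ points that include the $x_j$, $j\in S$. Then $|S|$ rows have all their entries in $\mathfrak p_S$, so $\mathrm{Res}\in\mathfrak p_S^{|S|}$. ∎

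The second ingredient is proved in Appendix B.

**Lemma 5.** *Let $r\ge2$, $e\ge r+2$ and $d\ge1$. There is $k_0=k_0(r,e,d)$ with the following property. Let $p(A,B)$ be homogeneous and vanish whenever $A$ has $e$ distinct roots and $B/A\in\mathcal V(e-1,2^rd)$. Then, for any points $x_1',\dots,x_{k_0}'$, the polynomial $p\prod_iA(x_i')$ agrees with a homogeneous multiple of $\mathrm{Res}$ of the same degree on*

$$
\mathcal Z=\{(A,B):A\text{ has }e\text{ distinct roots},\ B/A\in\mathcal V(e,d)\}.
$$

*Proof of Lemma 3.* Put $d_e=2^{r(d+r-e)}d$. For $e=r+1,\dots,d+r$ we construct a multi-affine $f^{(e)}$ vanishing on $\mathcal V(e,d_e)$. At each stage the number of points used depends only on $r$, $d$ and $e$, and their positions are arbitrary.

For $e=r+1$, apply Lemma 4 to

$$
\mathrm{Res}(A,B)\prod_{i=1}^{d_e}\mathrm{Res}(A,B-iA'), \tag{10}
$$

where the resultants in the product are taken for the degrees $(e,e-1)$. For monic $A$ with simple roots, (10) equals $\prod_{i=0}^{d_e}\prod_a(c_a-i)A'(w_a)$. The resulting $f^{(r+1)}$ thus vanishes on $\mathcal V(r+1,d_{r+1})$. Moreover, for every $g$ of the form (8) with $e=r+1$,

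$$
f^{(r+1)}[sg]=O(s^{r+1})\quad\text{as }s\to0,\qquad\text{with exact order }r+1\text{ if all }c_a\ne0 . \tag{11}
$$

Given $f^{(e-1)}$, apply Lemma 5, with $d_e$ in place of $d$, to $p=f^{(e-1)}[B/A]\prod_jA(x_j)$ and $k_0$ new points. By Lemma 4, the multiple of $\mathrm{Res}$ so obtained comes from a multi-affine $\tilde f$ on the enlarged set of points. Then $f^{(e)}=f^{(e-1)}-\tilde f$ vanishes on $\mathcal V(e,d_e)$.

We have $\tilde f[g]=0$ whenever one of the $e$ charges of $g$ is zero. Hence (11) persists, and $f=f^{(d+r)}$ has a nonzero homogeneous part of degree $r+1$.

Finally let $f_k$ be the homogeneous part of degree $k\le r$. By (11) it vanishes on all functions (8) with $e=r+1$. Sending one pole to infinity shows that it vanishes at $\sum_{a\le r}c_a\mathbf v(w_a)$ for arbitrary $c_a$, where $\mathbf v(w)=((x_j-w)^{-1})_{j\le n}$. The coefficient of $c_1\cdots c_k$ shows that the polarisation of $f_k$ vanishes on the vectors $\mathbf v(w)$. These span $\mathbb C^n$, so $f_k=0$. ∎

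### 4.2. Appendix B: proof of Lemma 5

We subtract multiples of $\mathrm{Res}$ from $p$, treating one arrangement of charges at a time. The ordering follows the idea of the filtration by partitions of Feigin and Stoyanovsky [18]. In Steps 1–3, $A$ is monic, and $\mathrm{Res}(C,D)$ for monic $C$ means the product of the values of $D$ at the roots of $C$.

*Step 1: types.* A *type* is a sequence $\mathbf m=(m_1\le\dots\le m_e)$ whose first $l$ entries are non-negative integers and whose last $k=e-l$ entries are $\infty$. Let $|\mathbf m|=m_1+\dots+m_l$. Let $Z_{\mathbf m}$ be the set of pairs $(A,B)$ given by (8) with $c_a=m_a$ for $a\le l$. The other $k$ charges are called *free*.

Let $\mathcal T$ be the finite set of types with

$$
1\le k\le r,\qquad|\mathbf m|\le2^{r-k}d,
$$

ordered lexicographically. The sets $Z_{\mathbf m}$ with $k=r$ cover the monic part of $\mathcal Z$. Each of the following moves takes a type in $\mathcal T$, after sorting, to an earlier type in $\mathcal T$:

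1. Replace finite entries $m_a\le m_b$ by $i$ and $m_a+m_b-i$, where $0\le i<m_a$.
2. Decrease a finite entry.
3. If $k\ge2$, replace one $\infty$ by an integer $i$ with $0\le i\le m_l$.

For move 3, note that $|\mathbf m|$ at most doubles while $k$ drops by one.

The types with $m_1=0$ come first, and $p$ vanishes on them by hypothesis. Let $m_1\ge1$, and suppose that $p$ vanishes on $Z_{\mathbf m'}$ for all earlier $\mathbf m'\in\mathcal T$. We shall subtract a multiple of $\mathrm{Res}$ so that $p$ vanishes on these sets and on $Z_{\mathbf m}$.

On $Z_{\mathbf m}$ write

$$
\frac BA=\sum_{a\le l}\frac{m_a}{t-w_a}+\frac{\eta(t)}{q(t)} .
$$

Here $q$ is monic of degree $k$, and $\eta$ has degree $k-1$ and leading coefficient $-|\mathbf m|$. The restriction $\bar p$ of $p$ is a polynomial in $w_1,\dots,w_l$ and the remaining coefficients of $q$ and $\eta$.

*Step 2: divisibility.* We claim that $\bar p$ is divisible by

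$$
\Omega_{\mathbf m}=\prod_{i=0}^{m_l}\Bigg[\prod_{a:\,m_a>i}(c_a-i)\prod_{\substack{a\ne b\\ m_a,m_b>i}}(w_a-w_b)\Bigg], \tag{12}
$$

where $a$ and $b$ range over all $e$ poles. Up to a nonzero constant, (12) equals

$$
\prod_{a<b\le l}(w_a-w_b)^{2m_a}\ \prod_{a\le l}q(w_a)^{2m_a}\ \prod_{i=0}^{m_l}\mathrm{Res}(q,\eta-iq'). \tag{13}
$$

The factors in the first two products are coprime to each other and to the last product, so we treat them separately.

Take $a\le l$ and $b>a$. Fix $s=c_a+c_b$ and all other poles and charges. Since

$$
\frac c{t-w_a}+\frac{s-c}{t-w_b}=\frac{s(t-w_a)+\xi}{(t-w_a)(t-w_b)},\qquad \xi=c\,(w_a-w_b),
$$

$p$ becomes a polynomial in $w_a$, $w_b$ and $\xi$. By move 1 if $b\le l$, and by move 2 otherwise, it vanishes on the planes $\xi=c(w_a-w_b)$ for

$$
c\in\{0,\dots,m_a-1\}\cup\{s,s-1,\dots,s-m_a+1\}.
$$

These $2m_a$ values are distinct in each of the three possible cases:

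- If $b\le l$, then $s\ge2m_a$.
- If $b>l$ and $k\ge2$, we may take $s$ generic.
- If $b>l$ and $k=1$, then $s=m_a-|\mathbf m|<0$, because $l\ge2$.

So the polynomial is divisible by the $2m_a$ corresponding linear forms. Setting $\xi=m_a(w_a-w_b)$, we see that $\bar p$ vanishes to order at least $2m_a$ at $w_a=w_b$, for generic values of the other variables. This gives the factors in the first two products of (13).

For $k=1$ the last product is a nonzero constant. For $k\ge2$ it is the product of

$$
\eta(w_b)-iq'(w_b)=(c_b-i)\,q'(w_b),\qquad b>l,\quad 0\le i\le m_l .
$$

Each factor is monic and linear in the constant coefficient of $\eta$, and by move 3, $\bar p$ vanishes at its root. These roots are generically distinct. For the same $b$ this holds because $q'(w_b)\ne0$. For different $b$ and $k\ge3$, it holds because the coefficient of $t$ in $\eta$ is free. For $k=2$, the two free charges have negative sum, so they cannot both be non-negative integers. The claim follows.

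Thus $\bar p=\Omega_{\mathbf m}h$, where $h$ is a polynomial in $w_1,\dots,w_l$, $q$ and $\eta$, symmetric in the poles with equal $m_a$.

*Step 3: extension.* In this step we allow all types with $k\geq1$ and drop the condition $\sum c_a=0$, so that $\deg B<e$. We show that for every $h$ of the kind just described there is a polynomial $p_{\mathbf m}(A,B)$ such that:

- $p_{\mathbf m}=\Omega_{\mathbf m}h$ on $Z_{\mathbf m}$;
- $p_{\mathbf m}=0$ on $Z_{\mathbf m'}$ whenever $\mathbf m'$ precedes $\mathbf m$ and differs from it within the first $l$ entries.

If $l=0$, we set $\Omega_{\mathbf m}=1$ and take $p_{\mathbf m}=h$. Otherwise we use induction on $m_l$. Let $\mathbf m$ have $j_0$ zero entries. Obtain $\mathbf m^-$ by deleting them and subtracting $1$ from the other entries. This replaces $\eta$ by $\eta-q'$.

By symmetry, $h$ depends on the deleted poles only through the coefficients of the monic polynomial $D$ having them as roots. Treating these coefficients as parameters, we get by induction a polynomial $p_{\mathbf m^-}(D;\cdot,\cdot)$. Define the Sylvester-type sum

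$$
p_{\mathbf m}(A,B)=\sum_{A=DE}\frac{\mathrm{Res}(E,B)}{\mathrm{Res}(E,D)}\;p_{\mathbf m^-}\big(D;\,E,\ \lfloor B/D\rfloor-E'\big). \tag{14}
$$

It runs over the choices of $j_0$ roots of $A$ as the roots of $D$, and $\lfloor B/D\rfloor$ is the quotient in polynomial division. Multiplied by the Vandermonde determinant of the roots of $A$, (14) becomes an antisymmetric polynomial in these roots. Hence (14) is itself a polynomial in the coefficients of $A$ and $B$.

A term of (14) vanishes unless all poles of zero charge are roots of $D$. On $Z_{\mathbf m}$ only one term can therefore survive. There $D$ divides $B$, and the prefactor is $\mathrm{Res}(E,B/D)$, which is the factor $i=0$ in (12). Subtracting $E'$ lowers every remaining charge by one, so the induction supplies the other factors. This proves the first property.

An earlier type $\mathbf m'$ has at least $j_0$ zeros. If it has more, all terms of (14) vanish on $Z_{\mathbf m'}$. If it has exactly $j_0$ and differs from $\mathbf m$ within the first $l$ entries, the only possible term vanishes by induction. This proves the second property.

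Return now to our type with $m_1\ge1$. Here $j_0=0$, so (14) is a multiple of $\mathrm{Res}(A,B)$. The difference $p-p_{\mathbf m}$ vanishes on $Z_{\mathbf m}$, and on the earlier types of $\mathcal T$ that differ within the first $l$ entries. Every other earlier type has $Z_{\mathbf m'}\subset Z_{\mathbf m}$. This completes the induction of Step 1, so the original $p$ agrees with a multiple of $\mathrm{Res}$ on the monic part of $\mathcal Z$.

*Step 4: removing the normalisation.* Let $\mathfrak a$ be the homogeneous ideal generated by $\mathrm{Res}$ and the polynomials vanishing on $\mathcal Z$. Homogenising the conclusion of Step 3, we find that $p$ times some power of the leading coefficient of $A$ lies in $\mathfrak a$.

The group $SL_2(\mathbb C)$ acts on $A$ and $B$ as binary forms of degrees $e$ and $e-2$. It preserves $\mathrm{Res}$. It acts on the differential $B\,dt/A$ by a Möbius change of variable, which moves the poles and keeps the charges. Configurations with no pole sent to infinity are dense, so the action preserves both $\mathfrak a$ and the hypothesis on $p$.

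For every $x\in\mathbb C$, some group element takes the leading coefficient of $A$ to a nonzero multiple of $A(x)$. Hence $p$ times some power of $A(x)$ lies in $\mathfrak a$.

Any $e+1$ values of $A$ at distinct points generate the ideal $\mathfrak b$ of its coefficients. Thus $p$ belongs to the ideal quotient $(\mathfrak a:\mathfrak b^j)$ for some $j$. These quotients increase with $j$, so they stabilise at some $k_0$ depending only on $r$, $e$ and $d$. Therefore

$$
p\prod_{i=1}^{k_0}A(x_i')\in\mathfrak a .
$$

Taking homogeneous components gives Lemma 5. ∎
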